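# Asymptotically Tight Causal Bounds from Many Populations with Dirichlet Confounder Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the marginal distribution of an unmeasured confounder rarely tightens causal bounds when the confounder has many values. We ask how many populations, each with a known confounder marginal, are needed to overcome this obstacle. Treatment and outcome are binary, the confounder has $d$ values, and $n$ populations share one unknown mechanism. Their marginals are independent Dirichlet draws with known parameters of constant order, and are independent of the mechanism.

As $n,d\to\infty$, the answer is a staircase with steps at $n=d^{2/3},d^{3/4},d^{4/5},\dots$. Before the first step the data reveal two moments of the stratum-level treatment–outcome tables, and each step adds one more. Between steps, and under a regularity condition, the tightest uniformly valid interval converges to the solution of the corresponding moment problem. We also obtain the limiting minimax error in closed form. Under overlap, the causal effect can be estimated uniformly consistently if and only if $n\ge d^{1-o(1)}$. The lower bounds rest on a tensorization inequality for the Fisher information of random linear aggregates.

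## 1. Introduction

A confounder $U$ that is missing from a study of a treatment $X$ and an outcome $Y$ is often recorded elsewhere, for instance in a census. The analyst then knows $\mathbb P(X,Y)$ and $\mathbb P(U)$ but cannot link them. From $\mathbb P(X,Y)$ alone, the causal effect can only be placed in the interval of Manski (1990), called the *vanilla bound*. It is natural to hope that $\mathbb P(U)$ improves this partial identification (PI).

Anonymous (2024) studied this question for one population. They showed that the vanilla bound remains tight exactly when $\mathbb P(U)$ satisfies a subset-sum condition. When $\mathbb P(U)$ is uniform on the simplex, the chance of any improvement is exponentially small in the cardinality $d$.

Marginal tables, however, are usually published for many populations at once. If $n\ge d$ populations share a mechanism and their marginals span $\mathbb R^d$, a linear system recovers $\mathbb P(X,Y\mid U)$ (Goodman, 1953). This leaves the range $1\ll n\ll d$, where the system is heavily underdetermined.

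We determine what can be learned in this range. We assume throughout a shared mechanism and Dirichlet marginals drawn independently of it (Assumptions 2.1–2.2). Put

$$N_2=1,\qquad N_k=d^{1-1/k}\quad(k\ge3),$$

and call $N_k\ll n\ll N_{k+1}$ *stage $k$*. Our contributions are the following.

- **The tight region at every stage.** At stage $k$, there is a uniformly valid interval that shrinks to the set of effects compatible with the first $k$ moments of the tables $\mathbb P(X,Y\mid U=u)$. When the strata are drawn from a regular law, no uniformly valid interval is asymptotically smaller (Theorem 3.3). No overlap assumption is needed.
- **The minimax error in closed form.** If all propensities lie in $[\varepsilon,1-\varepsilon]$, the minimax absolute error for the average treatment effect (ATE) at stage $k$ converges to $1/\{T_k(\rho)+T_{k-1}(\rho)\}$. Here $\rho=1/(1-2\varepsilon)$ and $T_k$ is the Chebyshev polynomial (Theorem 4.2).
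- **An if and only if condition for consistency.** For $0<\varepsilon<1/2$, the minimax error vanishes if and only if $n\ge d^{1-o(1)}$ (Corollary 4.3). This can happen while the mechanisms that fit the data exactly still fill the vanilla bound (Proposition 3.1).

Section 2 gives the framework and related work. Section 3 derives the tight region, and Section 4 gives the closed forms and the if and only if conditions. Sections 5 and 6 contain numerical values and a discussion. All proofs are in the appendix.

## 2. Framework, notation and literature review

**Framework and notation.** The causal graph is $X\leftarrow U\to Y$ together with $X\to Y$, where $X,Y\in\{0,1\}$ and $U\in\{1,\dots,d\}$. Stratum $u$ is described by $\omega_u=(a,b_0,b_1)\in\Omega=[0,1]^3$, with

$$a=\mathbb P(X=1\mid u),\qquad b_x=\mathbb P(Y=1\mid X=x,u).$$

We call $(\omega_u)_{u\le d}$ the *mechanism*. The table $\mathbb P(X,Y\mid u)$ is recorded by three of its four cells:

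$$\theta_u=\theta(\omega_u),\qquad \theta(a,b_0,b_1)=\big(ab_1,\ a(1-b_1),\ (1-a)b_0\big).$$

It lies in $\Delta=\{t\in\mathbb R^3_{\ge0}:t_1+t_2+t_3\le1\}$.

**Assumption 2.1 (Shared mechanism).** Populations $e=1,\dots,n$ have the same mechanism. For each we observe the confounder marginal $p_e$ and the table $Q_e=\sum_up_e(u)\theta_u$ of $(X,Y)$.

**Assumption 2.2 (Random marginals).** The $p_e$ are independent $\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_d)$ vectors, drawn independently of the mechanism. The $\alpha_u$ are known and lie in a fixed compact subset of $(0,\infty)$.

The choice $\alpha_u\equiv1$ is the uniform law used by Anonymous (2024). Write $\alpha_+=\sum_u\alpha_u$, $q_u=\alpha_u/\alpha_+$ and $\pi_d=\sum_uq_u\delta_{\omega_u}$. The target is

$$\psi=\int F\,d\pi_d .$$

Taking $F=b_1$ gives $\mathbb P(Y=1\mid do(X=1))$, and taking $F=b_1-b_0$ gives the ATE. These are effects in the average population. The effect in any one given population differs from $\psi$ by $O_P(d^{-1/2})$.

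Limits are taken as $d\to\infty$ with $n=n(d)$. An interval $\widehat C$, computed from the data and possibly randomized, has *level* $1-\gamma$ if

$$\liminf_{d\to\infty}\ \inf_{\omega\in\Omega^d}\ \mathbb P_\omega(\psi\in\widehat C)\ge1-\gamma .$$

Coverage is thus required for every fixed mechanism, with probability taken over the marginals and any randomization.

**Literature review.** For one population, information on the confounder's distribution has been used by Li et al. (2023), Jiang et al. (2023) and Anonymous (2024). Unlinked marginals are also the subject of ecological inference (Goodman, 1953; Cross & Manski, 2002). Multi-environment methods obtain point identification from a proxy (Iglesias-Alonso et al., 2025), or when a single parameter changes between environments (Kivva et al., 2025). Assumption 2.2 is close to the random distribution shifts of Jeong & Rothenhäusler (2022). It is a form of the independence of cause and mechanism, which Janzing & Schölkopf (2018) use to detect confounding.

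Several of our tools are established ones. Polynomial approximation paired with moment-matching priors is a standard route to functional estimation (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2019). For an *observed* discrete confounder, Zeng et al. (2024) study minimax ATE estimation. In that setting, Lee & Weidner (2021) use polynomials in the propensity to interpolate between the vanilla bound and point identification. Our moment estimators are U-statistics of the kind that Kong & Valiant (2018) use for regression with fewer samples than dimensions.

The main difficulty is the lower bound, because every observation mixes all $d$ strata. Replacing the strata one at a time and adding the total variation errors reaches only $n\ll d^{1-2/(k+1)}$. This is the exponent familiar from linear sketches of moments (Andoni et al., 2013). Lemma C.2 adds *squared* errors and reaches the correct threshold $d^{1-1/(k+1)}$. It builds on the convexity of Fisher information that underlies inequalities of Stam's (1959) type.

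## 3. Tight partial identification with many populations

For a law $\pi$ on $\Omega$, let $M_k(\pi)$ be the vector of all moments of $\theta(\omega)$ of total degree at most $k$. Define the *moment region*

$$\mathcal I_k(\pi)=[\mathcal{LB}_k,\mathcal{UB}_k]=\Big\{\int F\,d\pi':\ M_k(\pi')=M_k(\pi)\Big\},$$

where $\pi'$ ranges over laws on $\Omega$. It is a compact interval by convexity and weak compactness, and the regions are nested. The vector $M_1(\pi)$ records only the average table of $(X,Y)$, so $\mathcal I_1(\pi)$ is the vanilla bound.

### 3.1. The exact-fit region remains vanilla

The usual PI region collects the effects of all mechanisms that reproduce the data. By that standard, additional populations do not help.

**Proposition 3.1.** *Suppose Assumptions 2.1–2.2 hold and $n=o(d/\log^3d)$. Let the $\omega_u$ be independent draws from a law $\pi$ whose average table has four positive cells. Fix $t\in\mathcal I_1(\pi)$ and $\delta>0$. With probability tending to one, some mechanism reproduces $Q_1,\dots,Q_n$ exactly and has effect within $\delta$ of $t$.*

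These mechanisms are tuned to the realized marginals, whereas the true mechanism is independent of them. The next subsection determines exactly what this independence is worth.

### 3.2. The tight region

**Definition 3.2.** A law $\pi$ on $\Omega$ is *regular* if the law of $\theta(\omega)$ dominates a positive multiple of Lebesgue measure on some ball.

Every law with a continuous density is regular, because $\theta$ is a diffeomorphism on $(0,1)^3$.

**Theorem 3.3 (The staircase).** *Suppose Assumptions 2.1–2.2 hold, and fix $k\ge2$.*

*(i) **Validity.** If $n/N_k\to\infty$, there is an interval $\widehat C_k$ of level $1$ with the following property. Whenever $M_k(\pi_d)\to M_k(\pi)$ in probability, for every $\delta>0$,*

$$\mathbb P\big(\widehat C_k\subseteq[\mathcal{LB}_k-\delta,\ \mathcal{UB}_k+\delta]\big)\to1 .$$

*(ii) **Tightness.** Suppose $n/N_{k+1}\to0$ and the $\omega_u$ are independent draws from a regular law $\pi$. Then every interval $\widehat C$ of level $1-\gamma$ satisfies, for every $\delta>0$,*

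$$\liminf\ \mathbb P\big(\widehat C\supseteq[\mathcal{LB}_k+\delta,\ \mathcal{UB}_k-\delta]\big)\ge1-2\gamma .$$

*In particular, at stage $k$ and for strata drawn from a regular $\pi$, the endpoints of $\widehat C_k$ converge in probability to those of $\mathcal I_k(\pi)$.*

The proof is in Appendix C. Second moments are visible in the variation of the tables across populations:

$$\mathrm{Cov}_{\pi_d}(\theta)=(\alpha_++1)\,\mathrm{Cov}(Q_e).\tag{1}$$

Accordingly, $\widehat C_2$ never reads the marginals $p_e$. Since it is tight for $1\ll n\ll d^{2/3}$, the realized marginals are asymptotically useless throughout that range. This extends the negative finding of Anonymous (2024) far beyond one population.

For higher moments, correlating $p_e(u)$ with $Q_e$ gives an estimate of $\theta_u$ with variance of order $d/n$. A product of $k$ such estimates, averaged over the $d$ strata, has variance of order $(d/n)^k/d$. This vanishes exactly when $n\gg d^{1-1/k}$.

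Some condition like regularity is needed in (ii). If the tables $\theta_u$ lie in a prescribed finite set, then one exact $Q_e$ determines them all almost surely, by subset-sum decoding.

**Remark 3.4 (Noisy tables).** When $n/d^{1-1/k}\to\infty$, part (i) does not require exact tables; Lemma C.1 states what is needed. For example, each $Q_e$ may be the empirical table of $N\ge d$ independent records. The propensities may also be redrawn independently in every stratum and population, from fixed stratum-specific laws that are independent of the marginals. In that case $a$ denotes the mean propensity.

## 4. If and only if conditions and closed forms

### 4.1. The if and only if condition for a vanilla bound

The first result shows that the moment regions leave the vanilla bound as soon as $k=2$.

**Proposition 4.1.** *Let $k\ge2$, $F=b_1$ and $\int ab_1\,d\pi>0$. Then*

$$\mathcal{LB}_k\ \ge\ \frac{(\int ab_1\,d\pi)^2}{\int a^2b_1\,d\pi}.$$

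*Moreover, $\mathcal{LB}_k$ equals the vanilla lower bound $\int ab_1\,d\pi$ if and only if $\int a(1-a)b_1\,d\pi=0$.*

*For every $\pi$, the length of $\mathcal I_k(\pi)$ is at most $\int(1-a)^k\,d\pi$ when $F=b_1$, and at most $\int\{a^k+(1-a)^k\}\,d\pi$ for the ATE.*

Statements for the upper bound follow by replacing $b_1$ with $1-b_1$. If $0<a<1$ almost surely, the regions shrink to the true effect as $k\to\infty$.

### 4.2. Closed-form minimax error

Fix $0\le\varepsilon<1/2$. Let $\Omega_\varepsilon=[\varepsilon,1-\varepsilon]\times[0,1]^2$ and

$$\mathcal R(n,d)=\inf_{\widehat\psi}\ \sup_{\omega\in\Omega_\varepsilon^d}\ \mathbb E_\omega|\widehat\psi-\psi| ,$$

where randomized estimators are allowed. With $\rho=1/(1-2\varepsilon)$ and $T_k(\cos x)=\cos kx$, define

$$E_k=\begin{cases}\dfrac1{2T_k(\rho)}&\text{for the interventional probability},\\[2ex]\dfrac1{T_k(\rho)+T_{k-1}(\rho)}&\text{for the ATE}.\end{cases}$$

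**Theorem 4.2.** *Suppose Assumptions 2.1–2.2 hold, and fix $k\ge2$. If $n/N_k\to\infty$, then $\limsup\mathcal R(n,d)\le E_k$. If $n/N_{k+1}\to0$, then $\liminf\mathcal R(n,d)\ge E_k$. Hence $\mathcal R(n,d)\to E_k$ at stage $k$.*

**Corollary 4.3.** *Suppose Assumptions 2.1–2.2 hold and $0<\varepsilon<1/2$. For either estimand,*

$$\mathcal R(n,d)\to0\quad\text{if and only if}\quad\liminf\frac{\log n}{\log d}\ge1 .$$

For example, take $n\asymp d/\log^4d$. The ATE is then uniformly consistently estimable under overlap, although Proposition 3.1 still applies.

## 5. Numerical illustration

For $\varepsilon=0.1$ we have $T_k(\rho)=(2^k+2^{-k})/2$. Theorem 4.2 gives the following limiting errors.

| Stage | Number of populations | Interventional probability | ATE |
|---|---|---|---|
| 2 | $1\ll n\ll d^{2/3}$ | 0.235 | 0.296 |
| 3 | $d^{2/3}\ll n\ll d^{3/4}$ | 0.123 | 0.162 |
| 4 | $d^{3/4}\ll n\ll d^{4/5}$ | 0.062 | 0.083 |
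| 5 | $d^{4/5}\ll n\ll d^{5/6}$ | 0.031 | 0.042 |

Within a stage, additional populations do not change the limit. Crossing a step roughly halves it.

## 6. Discussion

Under a shared mechanism and independent Dirichlet marginals, the value of marginal information is governed by how $n$ grows with $d$. The realized marginals are not needed below $d^{2/3}$ populations. Under overlap, they remove the confounding error entirely at $d^{1-o(1)}$ populations.

The results are asymptotic. They do not give the limits in the critical windows $n\asymp N_k$, and consecutive steps are close together unless $d$ is very large. The independence between marginals and mechanism is essential, as Proposition 3.1 shows. Open problems include the critical windows, strata of very unequal sizes, and treatment policies that respond to a population's composition.

---

# Appendix

Appendix A collects facts about the marginals. Appendices B–E prove the results in the order stated. Constants $c,C$ are positive and do not depend on $n$, $d$ or the mechanism. TV denotes total variation distance.

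## A. Auxiliary facts on the marginals

**Gamma weights.** Let $G_e\sim\mathrm{Gamma}(\alpha_+)$ be independent of each other and of the data. The analyst can generate them. Then the $A_{eu}=G_ep_e(u)$ are independent $\mathrm{Gamma}(\alpha_u)$ variables.

The variables $Z_{eu}=A_{eu}-\alpha_u$ are centered, with variance $\alpha_u$ and bounded moments of every order. Hence

$$\mathbb E\Big(\sum_uy_uZ_{eu}\Big)^4\le C|y|^4\qquad(y\in\mathbb R^d).\tag{2}$$

Put $\bar\theta=\sum_uq_u\theta_u$. Then $G_e(Q_e-\bar\theta)=\sum_uZ_{eu}(\theta_u-\bar\theta)$. Since $G_e$ is independent of $Q_e$ and $\mathbb EG_e^2=\alpha_+(\alpha_++1)$, taking second moments gives (1). Taking fourth moments gives

$$\mathbb E|Q_e-\bar\theta|^4\le C/d^2.\tag{3}$$

**Bounded columns.** In Appendix B and Lemma C.3 we have $n=o(d/\log^3d)$. There we condition each $A_{eu}$ to be at most $C\log d$. For large $C$, this changes the joint law by $o(1)$ in TV. Let $m_u$ be the conditioned mean and set

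$$z_u=(m_u,\ A_{1u}-m_u,\ \dots,\ A_{nu}-m_u)\in\mathbb R^{n+1}.$$

The rows of $(A_{eu})$ lie in the row space of the matrix with columns $z_u$. The data are a function of $(z_u)_u$ and

$$S=\sum_uz_u\theta_u^{\top}.$$

If $z_u'$ is an independent copy of $z_u$, then $\langle z_u,z_u'\rangle$ is a bounded constant plus $n$ independent centered terms with bounded moments. Therefore

$$|z_u|^2\le Cn\log^2d,\quad \mathbb E|z_u|^{2j}\le C_jn^j,\quad |\mathbb E\langle z_u,z_u'\rangle^3|\le Cn,\quad \mathbb E\langle z_u,z_u'\rangle^4\le Cn^2.\tag{4}$$

We use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite $D\times D$ matrices have norm at most $L$, and their expectations sum to at least $\mu I$. Then their sum is at least $\mu I/2$, except with probability at most $De^{-\mu/(8L)}$.

Here $\mathbb Ez_uz_u^\top\succeq cI$. So for any set $H$ of strata that is independent of the $z_u$ and has size at least a constant multiple of $d$,

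$$\sum_{u\in H}z_uz_u^\top\succeq cd\,I\quad\text{with probability }1-o(1).\tag{5}$$

## B. The proof of Proposition 3.1

We first build a law $\pi'$ with three properties: $M_1(\pi')=M_1(\pi)$, its effect is within $\delta/2$ of $t$, and all four cells of $\theta$ are bounded away from zero under it.

Start from a law that has the average table of $\pi$ and effect $t$. Push it forward by $\omega\mapsto(1-\eta)\omega+\eta(\frac12,\frac12,\frac12)$. All cells are now at least $\eta^2/4$, and the effect and average table have moved by $O(\eta)$. Mix in, with weight $\sqrt\eta$, a point mass at the table that restores the average. That table is within $O(\sqrt\eta)$ of the average table of $\pi$, so its cells are positive for small $\eta$. This gives $\pi'$.

Draw tables $\theta'_u$ independently from $\pi'$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the row space of the matrix with columns $z_u$, and put

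$$\theta''_u=\theta'_u+\sum_v\Pi_{uv}(\theta_v-\theta'_v).$$

Then $\sum_uz_u\theta_u''^{\top}=S$, so $\theta''$ reproduces every $Q_e$.

By (4) and (5), with probability $1-o(1)$ we have, for all $u$,

$$\sum_v\Pi_{uv}^2=\Pi_{uu}\le Cn\log^2d/d=o(1/\log d).$$

The differences $\theta_v-\theta'_v$ are independent, centered, bounded and independent of $\Pi$. Hoeffding's inequality and a union bound give $\max_u|\theta''_u-\theta'_u|\to0$ in probability.

So with probability $1-o(1)$, every $\theta''_u$ is a table whose cells are bounded away from zero. On such tables $F$ is a Lipschitz function of the table. The effect of $\theta''$ therefore converges in probability to $\int F\,d\pi'$. ∎

## C. The proof of Theorem 3.3

### C.1. Estimating moments

**Lemma C.1.** *Let the pairs $(p_e,Q_e)$ be independent and identically distributed, with $p_e$ as in Assumption 2.2. Suppose $Q_e\in\Delta$, $\mathbb E[Q_e\mid p_e]=\sum_up_e(u)\theta_u$, and (3) holds. If $k\ge2$ and $n/d^{1-1/k}\to\infty$, there is an estimator $\widehat M$ with $\widehat M-M_k(\pi_d)\to0$ in probability, uniformly over mechanisms. For exact tables and $k=2$, it suffices that $n\to\infty$.*

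*Proof.* For the last claim, use the sample mean of the $Q_e$ and $\alpha_++1$ times their sample covariance. By (1) and (3), both have mean squared error $O(1/n)$.

For the first claim, discard populations so that $n\le d$. Fix $B\ge1$ and condition on $Q_1$, assuming $|Q_1-\bar\theta|^2\le B/d$. By (3), this fails with probability at most $C/B^2$. Fix a unit vector $\ell\in\mathbb R^3$. For $e\ge2$ put

$$x_u=\ell\cdot(\theta_u-Q_1),\qquad r_e=G_e\,\ell\cdot(Q_e-Q_1),\qquad V_{eu}=Z_{eu}r_e/\alpha_u .$$

Since $\mathbb E[r_e\mid (A_{ev})_v]=\sum_vA_{ev}x_v$, we have $\mathbb EV_{eu}=x_u$. Also $\mathbb Er_e^4\le CB^2d^2$. By (2) and Cauchy–Schwarz, the covariance matrix $\Gamma$ of $(V_{eu})_u$ has operator norm $\|\Gamma\|\le CBd$.

For $1\le j\le k$, the statistic

$$\widehat h_j=\binom{n-1}{j}^{-1}\sum_{\substack{D\subseteq\{2,\dots,n\}\\|D|=j}}\ \sum_uq_u\prod_{e\in D}V_{eu}$$

is unbiased for $\sum_uq_ux_u^j$. Write each factor as $x_u+(V_{eu}-x_u)$ and expand. Products of centered factors over different sets of populations are uncorrelated, so

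$$\mathrm{Var}(\widehat h_j)=\sum_{i=1}^j\binom ji^2\binom{n-1}{i}^{-1}\sum_{u,v}q_uq_v(x_ux_v)^{j-i}(\Gamma_{uv})^i .$$

The matrix with entries $(\Gamma_{uv})^i$ is a principal submatrix of $\Gamma^{\otimes i}$, so its norm is at most $\|\Gamma\|^i$. Since the $x_u$ are bounded and $\sum_uq_u^2\le C/d$,

$$\mathrm{Var}(\widehat h_j)\le \frac Cd\Big(\frac{Bd}{n}\Big)^k\to0 .$$

For a suitable finite set of directions $\ell$, the powers $(\ell\cdot t)^j$ with $0\le j\le k$ span the polynomials of degree at most $k$. We have therefore estimated all moments of $\theta-Q_1$ up to degree $k$. As $Q_1$ is known and bounded, this yields $\widehat M$. The estimator does not depend on $B$, so we may finally let $B\to\infty$. ∎

### C.2. A tensorization inequality

**Lemma C.2.** *Let $K\ge2$. Let $\mu_0,\mu_1$ be laws on $\mathbb R^3$ with equal moments up to degree $K$ and $\int e^{|t|^2}d\mu_i\le3$. Let $z_1,\dots,z_m$ be independent random vectors in $\mathbb R^D$ with $|z_u|^2\le\tau^2/8$. Let $P_i$ be the law of*

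$$\Big(z_1,\dots,z_m,\ \ \tau W+\sum_{u\le m}z_ut_u^\top\Big),$$

*where $t_u\sim\mu_i$, $W$ is a standard Gaussian $D\times3$ matrix, and all variables are independent. Then*

$$\mathrm{TV}(P_0,P_1)^2\le C_K\,(m\,\epsilon_1+m^2\epsilon_2),$$

*where $C_K$ depends only on $K$ and, with $z'_u$ an independent copy of $z_u$,*

$$\epsilon_1=\max_u\mathbb E\Big(\frac{|z_u|^2}{\tau^2}\Big)^{K+1},\qquad \epsilon_2=\max_u\Big\{\frac{|\mathbb E\langle z_u,z_u'\rangle^3|}{\tau^6}+\frac{\mathbb E\langle z_u,z_u'\rangle^4}{\tau^8}\Big\}.$$

*Proof.* Put $s=\mu_1-\mu_0$ and $\mu_\lambda=\mu_0+\lambda s$ for $\lambda\in[0,1]$. Given the $z$'s, let $f_u>0$ be the density of $\tau W+\sum_{v\le u}z_vt_v^\top$ when $t_v\sim\mu_\lambda$. It is a polynomial in $\lambda$, with derivative $\dot f_u$. Define the averaged Fisher information

$$J_u=\mathbb E\int\frac{\dot f_u^2}{f_u},\qquad J_0=0 .$$

**Step 1: adding one stratum.** Write $f=f_{u-1}$ and $z=z_u$. Then

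$$f_u(y)=\int f(y-zw^\top)\,\mu_\lambda(dw),$$

$$\dot f_u(y)=\int\Big[\dot f(y-zw^\top)+\int f(y-zt^\top)\,s(dt)\Big]\mu_\lambda(dw).$$

Apply the Cauchy–Schwarz inequality $(\int g)^2/\int h\le\int g^2/h$ to the integrals over $w$. Then integrate over $y$, substituting $y\mapsto y+zw^\top$. This gives

$$\int\frac{\dot f_u^2}{f_u}\le\int\!\!\int\frac{(\dot f+f*\kappa_{z,w})^2}{f}\,dy\ \mu_\lambda(dw),\tag{6}$$

where $\kappa_{z,w}$ is the image of the signed measure $s$ under $t\mapsto z(t-w)^\top$.

Let $\varphi$ be the density of $\tau W$. The density $f$ is a mixture of translates of $\varphi$. For each signed measure $\kappa$ used here, the same Cauchy–Schwarz inequality gives

$$\int\frac{(f*\kappa)^2}{f}\le\int\frac{(\varphi*\kappa)^2}{\varphi}=\iint e^{\langle h,h'\rangle/\tau^2}\kappa(dh)\,\kappa(dh')=:\chi(\kappa).\tag{7}$$

Expand the square in (6). The cross term is linear in $\kappa_{z,w}$, and $f,\dot f$ do not depend on $(z,w)$. We may therefore average over $(z,w)$ *before* bounding that term. Put $\bar\kappa=\mathbb E\kappa_{z,w}$, where $w\sim\mu_\lambda$. Cauchy–Schwarz and (7) give

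$$J_u\le J_{u-1}+2\sqrt{J_{u-1}\,\chi(\bar\kappa)}+\mathbb E\chi(\kappa_{z,w}).\tag{8}$$

**Step 2: the two error terms.** With $(z',w')$ an independent copy of $(z,w)$,

$$\mathbb E\chi(\kappa_{z,w})=\mathbb E\iint\exp\Big(\frac{|z|^2}{\tau^2}\langle t-w,t'-w\rangle\Big)s(dt)\,s(dt'),$$

$$\chi(\bar\kappa)=\mathbb E\iint\exp\Big(\frac{\langle z,z'\rangle}{\tau^2}\langle t-w,t'-w'\rangle\Big)s(dt)\,s(dt').$$

In both exponentials, the Taylor terms of order at most $K$ are polynomials in $t$ of degree at most $K$. They vanish against $s$. For the remainders we use

$$\Big|e^x-\sum_{i<j}\frac{x^i}{i!}\Big|\le|x|^je^{|x|},\qquad |\langle t-w,t'-w'\rangle|\le|t|^2+|t'|^2+|w|^2+|w'|^2 .$$

The factors $|z|^2/\tau^2$ and $|\langle z,z'\rangle|/\tau^2$ are at most $1/8$. The exponential moment assumption therefore bounds all resulting integrals over $t,t',w,w'$ by a constant depending only on $K$.

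Taking $j=K+1$ gives $\mathbb E\chi(\kappa_{z,w})\le C\epsilon_1$. In the second expression, keep the cubic term and take $j=4$. This gives $\chi(\bar\kappa)\le C\epsilon_2$.

**Step 3: summation.** By (8) and induction, $J^*=\max_uJ_u$ is finite. Summing (8) gives

$$J^*\le Cm\sqrt{\epsilon_2J^*}+Cm\epsilon_1 .$$

Hence $J^*\le C(m\epsilon_1+m^2\epsilon_2)$, uniformly in $\lambda$. Finally,

$$2\,\mathrm{TV}(P_0,P_1)\le\int_0^1\mathbb E\int|\dot f_m|\,dy\,d\lambda\le\sup_\lambda\sqrt{J_m}.\qquad∎$$

### C.3. Exact tables hide the higher moments

Lemma C.2 needs Gaussian noise, whereas our tables are exact. We obtain the noise from a small fraction of the strata.

**Lemma C.3.** *Suppose Assumptions 2.1–2.2 hold, $k\ge2$ and $n/N_{k+1}\to0$. Let $\mu_0,\mu_1$ be laws on $\Delta$ with equal moments up to degree $k$. Suppose both dominate a positive multiple of Lebesgue measure on the same ball. Then the two laws of the data, obtained by drawing the $\theta_u$ independently from $\mu_0$ or from $\mu_1$, have TV distance $o(1)$.*

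*Proof.* We use the bounded columns of Appendix A. It suffices to compare the laws of $((z_u)_u,S)$. Let the ball have center $\theta^\circ$ and radius $2R$.

**A common component.** Truncate the standard normal density to $[-L,L]$. Add on $[-1,1]$ the polynomial of degree at most $k+1$ that restores the moments of orders $0,\dots,k+1$. This polynomial tends to zero as $L\to\infty$, so the result is a bounded probability density for large $L$.

Take three independent copies and scale them by a small constant $\sigma\le1/2$. This gives a vector $\zeta$ with bounded density and $|\zeta|\le R$. Its moments agree with those of $N(0,\sigma^2I)$ up to degree $k+1$.

Let $\xi\sim N(0,I)$ be independent of $\zeta$. Let $\nu$ be the law of $\theta^\circ+\zeta+\xi/\log d$, conditioned on $|\xi|\le R\log d$. It is supported in the ball, and its density is bounded uniformly in $d$. So for a fixed $\eta\in(0,1)$,

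$$\mu_i=\eta\nu+(1-\eta)\mu_i',$$

where $\mu'_0,\mu'_1$ are laws on $\Delta$ with equal moments up to degree $k$.

Reveal the set $H$ of strata drawn from $\nu$. Its law is the same under both hypotheses, and $|H|\ge\eta d/2$ with probability $1-o(1)$. Fix such an $H$ and write $S=S_H+S_{H^c}$.

We use the following observation twice. Suppose (5) holds and the $g_u\sim N(0,vI)$ are independent. Given the $z_u$, the sum $\sum_{u\in H}z_ug_u^\top$ has the law of $\tau W+W'$, where $\tau^2=cvd$. Here $W'$ is Gaussian and independent of $W$, with a law determined by the $z_u$. Adding $W'$ cannot increase TV.

**Step 1: the common component looks Gaussian.** Removing the conditioning in $\nu$ costs at most $d\,\mathbb P(|\xi|>R\log d)=o(1)$ in TV. The terms $\xi_u/\log d$ then supply noise with $\tau^2=cd/\log^2d$.

Apply Lemma C.2 on $H$, with $K=k+1$, to the law of $\zeta$ and $N(0,\sigma^2I)$. Since $n/d=o(d^{-1/(k+1)})$, the bounds (4) give $|z_u|^2\le\tau^2/8$ for large $d$. They also bound the squared distance by a constant times

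$$d\Big(\frac{n\log^2d}{d}\Big)^{k+2}+\frac{n\log^6d}{d}+\frac{n^2\log^8d}{d^2}=o(1).$$

So under both hypotheses, at a cost of $o(1)$, we may compute $S_H$ with $\theta_u\sim N(\theta^\circ,(\sigma^2+\log^{-2}d)I)$ for $u\in H$.

**Step 2: comparing the hypotheses.** Now $S_H$ is a known shift plus Gaussian noise, and it supplies $\tau^2=c\sigma^2d$. Apply Lemma C.2 on $H^c$, with $K=k$, to $\mu_0'$ and $\mu_1'$. By (4), the squared distance is at most a constant times

$$d\Big(\frac nd\Big)^{k+1}+\frac nd+\frac{n^2}{d^2}.$$

This tends to zero because $n=o(d^{k/(k+1)})$. ∎

### C.4. Completing the proof

**(VALIDITY)** By Lemma C.1, there is a sequence $\delta_d\to0$ such that $|\widehat M-M_k(\pi_d)|\le\delta_d$ with probability tending to one, uniformly over mechanisms. Define

$$\widehat C_k=\Big\{\int F\,d\pi':\ |M_k(\pi')-\widehat M|\le\delta_d\Big\}.$$

This set is an interval by convexity. On the event above it contains $\psi$, by taking $\pi'=\pi_d$. It therefore has level $1$.

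The laws on $\Omega$ form a weakly compact set, on which $M_k$ and $\pi'\mapsto\int F\,d\pi'$ are continuous. So for each $\delta>0$ there is a $\delta'>0$ such that $|M_k(\pi')-M_k(\pi)|\le\delta'$ forces $\int F\,d\pi'$ to lie within $\delta$ of $\mathcal I_k(\pi)$. Since $\widehat M\to M_k(\pi)$ in probability, part (i) follows.

**(TIGHTNESS)** Let $t$ be an endpoint of $\mathcal I_k(\pi)$, attained by $\pi'$. Put $\pi''=(1-\eta)\pi'+\eta\pi$, with $0<\eta<\min(1,\delta/4)$. Then $M_k(\pi'')=M_k(\pi)$ and $|\int F\,d\pi''-t|<\delta/2$.

If the strata are drawn independently from $\pi''$, then $\psi\to\int F\,d\pi''$ in probability, because $\max_uq_u=O(1/d)$. Averaging the coverage guarantee over these mechanisms shows that $\widehat C$ meets $(t-\delta,t+\delta)$ with probability at least $1-\gamma-o(1)$.

By regularity, the laws of $\theta$ under $\pi$ and $\pi''$ satisfy the conditions of Lemma C.3. So the same probability bound holds when the strata are drawn from $\pi$. Apply this to both endpoints. Since $\widehat C$ is an interval, part (ii) follows. ∎

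## D. The proof of Proposition 4.1

The quantities $a$ and $ab_1$ are linear in $\theta$, so $a^2b_1$ is quadratic in $\theta$. For every $\pi'$, Cauchy–Schwarz gives

$$\Big(\int ab_1\,d\pi'\Big)^2\le\int b_1\,d\pi'\int a^2b_1\,d\pi'.$$

This proves the displayed bound. If $\int a(1-a)b_1\,d\pi>0$, that bound strictly exceeds $\int ab_1\,d\pi$.

If instead $\int a(1-a)b_1\,d\pi=0$, set $b_1=0$ on $\{a=0\}$. This leaves $\theta$ unchanged and makes $b_1=ab_1$ almost surely. So the vanilla lower bound is attained.

For the length, write

$$b_1=ab_1\sum_{j<k}(1-a)^j+b_1(1-a)^k .$$

The first term is a polynomial of degree at most $k$ in $\theta$. The second lies between $0$ and $(1-a)^k$, which is also such a polynomial. The same argument applies to $b_0$ with $a$ and $1-a$ exchanged. ∎

## E. The proofs of Theorem 4.2 and Corollary 4.3

**Lemma E.1.** *The distance in $C(\Omega_\varepsilon)$ from $F$ to the space $\{P\circ\theta:\deg P\le k\}$ equals $E_k$.*

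*Proof.* Put $t=\rho(1-2a)$. Then $a\in[\varepsilon,1-\varepsilon]$ corresponds to $t\in[-1,1]$. The values $a=0$ and $a=1$ correspond to $t=\rho$ and $t=-\rho$. We use Chebyshev's extremal property: a polynomial of degree at most $j$ that is bounded by $E$ on $[-1,1]$ is bounded by $E\,T_j(\rho)$ at $\rho\ge1$.

*ATE, lower bound.* Suppose $|F-P\circ\theta|\le E$ on $\Omega_\varepsilon$. Let $R_{ij}(t)$ be the residual $F-P\circ\theta$ at $b_1=i$, $b_0=j$, for $i,j\in\{0,1\}$. It is a polynomial in $t$ of degree at most $k$. The table does not depend on $b_1$ when $a=0$, nor on $b_0$ when $a=1$. Thus

$$R_{1j}(\rho)-R_{0j}(\rho)=1,\qquad R_{i0}(-\rho)-R_{i1}(-\rho)=1 .$$

Let $g_+$ be the even part of $(R_{10}-R_{01})/2$, and let $g_-$ be the odd part of $(R_{11}-R_{00})/2$. Averaging the four identities gives $g_+(\rho)+g_-(\rho)=1$. Both polynomials are bounded by $E$ on $[-1,1]$. By parity, one of them has degree at most $k-1$. Hence $1\le E\{T_k(\rho)+T_{k-1}(\rho)\}$.

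*ATE, upper bound.* Now let $g_+$ and $g_-$ be the even and the odd member of $\{E_kT_k,\ E_kT_{k-1}\}$. Set

$$R=(b_1-b_0)\,g_+(t)+(b_1+b_0-1)\,g_-(t).$$

Since $|b_1-b_0|+|b_1+b_0-1|\le1$, we have $|R|\le E_k$ on $\Omega_\varepsilon$. Moreover,

$$F-R=b_1(1-g_+-g_-)-b_0(1-g_++g_-)+g_- .$$

The first bracket vanishes at $a=0$, so it is divisible by $a$. The second vanishes at $a=1$, so it is divisible by $1-a$. Since $a$, $ab_1$ and $(1-a)b_0$ are linear in $\theta$, the function $F-R$ is a polynomial of degree at most $k$ in $\theta$.

*Interventional probability.* For fixed $b_0$, the residuals at $b_1=1$ and $b_1=0$ differ by $1$ at $t=\rho$. Hence $1\le2E\,T_k(\rho)$. The residual $R=(b_1-\frac12)T_k(t)/T_k(\rho)$ attains equality, by the same divisibility argument. ∎

**Proof of Theorem 4.2. (UPPER BOUND)** Let $P$ be the best approximation from Lemma E.1. Lemma C.1 estimates $\int P\circ\theta\,d\pi_d$ uniformly consistently, and this quantity is within $E_k$ of $\psi$. Clipping the estimate to $[-1,1]$ gives risk at most $E_k+o(1)$.

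**(LOWER BOUND)** By the Hahn–Banach and Riesz theorems, some signed measure on $\Omega_\varepsilon$ of norm one annihilates every $P\circ\theta$ with $\deg P\le k$ and integrates $F$ to $E_k$. It annihilates constants, so it equals $(\pi^1-\pi^0)/2$ for two laws $\pi^0,\pi^1$. These laws have the same $M_k$, and their effects differ by $2E_k$.

Mix each of them with weight $\eta$ of the uniform law on $\Omega_\varepsilon$, which is regular. Draw the strata independently from one of the two mixtures. By Lemma C.3, the two laws of the data have TV distance $o(1)$. Under them, $\psi$ converges to constants $t_0$ and $t_1$ with $t_1-t_0=2(1-\eta)E_k$.

We may restrict attention to estimators with values in $[-1,1]$. For any such estimator,

$$\mathbb E_0|\widehat\psi-\psi|+\mathbb E_1|\widehat\psi-\psi|\ \ge\ \mathbb E_0\big(|\widehat\psi-t_0|+|\widehat\psi-t_1|\big)-o(1)\ \ge\ 2(1-\eta)E_k-o(1).$$

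The worst-case risk is at least half of the left side. Let $\eta\to0$. ∎

**Proof of Corollary 4.3.** Suppose $\liminf\log n/\log d\ge1$. Then $n/N_k\to\infty$ for every $k$, so $\limsup\mathcal R(n,d)\le\inf_kE_k$. This infimum is zero because $\rho>1$.

Otherwise, $n/N_{k+1}\to0$ along a subsequence for some $k\ge2$. The proof of Theorem 4.2 applies along that subsequence and gives $\liminf\mathcal R(n,d)\ge E_k>0$ there. ∎
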